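# When the F-Score Is Easier to Learn than Accuracy: Fast Rates without a Margin Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**—The classifier that maximizes the F-score thresholds the regression function at an unknown level. Over Hölder classes this is known to leave the minimax rate unchanged. We ask whether it can improve the rate, and show that it can. In logistic regression with an arbitrary log-concave design on $\mathbb R^d$, unrestricted coefficients and $\mathbb P(Y=1)\ge p$, the minimax excess F-score is of exact order $1\wedge d/(np)$. The minimax excess misclassification risk is of order $1\wedge\sqrt{d/n}$. No margin or signal-strength assumption is made. The main tool is a dimension-free post-processing bound that is quadratic in the Hellinger error of the base estimator. We also treat polynomial and analytic logits, and determine the rate in every finite-dimensional logit model with bounded features and an intercept.

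Keywords: F-score, minimax rate, margin assumption, logistic regression, log-concave measure, localization

## 1. THE PROBLEM

Let $(\mathbf X,Y)\in\mathbb R^d\times\{0,1\}$ have distribution $\mathbb P$. Write $\mu$ for the law of $\mathbf X$, $\eta(\mathbf X)=\mathbb E[Y|\mathbf X]$, and $\pi=\mathbb P(Y=1)>0$. For a fixed $b>0$, the F-score of a classifier $g:\mathbb R^d\to\{0,1\}$ is
$$\mathrm F_b(g)=(1+b^2)S(g),\qquad S(g)=\frac{\mathbb E[\eta g]}{\Lambda(g)},\qquad \Lambda(g)=b^2\pi+\mathbb E g .$$
Its excess score is $\mathcal E_b(g)=\max_{g'}\mathrm F_b(g')-\mathrm F_b(g)$. The data consist of $n$ labeled and $N$ unlabeled independent observations.

The optimal classifier compares $\eta$ with a threshold $\theta^*$ that depends on $\mathbb P$. Chzhen [6] proved that this costs nothing under Hölder smoothness and a margin assumption: the minimax rate is the one found by Audibert and Tsybakov [2] for misclassification. We ask the opposite question.

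*Can a threshold that moves with the distribution make the problem easier?*

It can. For a fixed threshold, the hardest regression functions stay close to it everywhere. The equation that defines $\theta^*$ excludes this, since it forces $\eta$ to exceed $\theta^*$ by a definite amount on average. A Hölder function can do so in one region and be flat in another. A polynomial or an analytic function cannot.

For $\eta=\sigma(f)$, where $\sigma(t)=1/(1+e^{-t})$, we obtain the following minimax rates.

| Model for $f$ | Misclassification | F-score |
|---|---|---|
| affine; $\mu$ log-concave, $\pi\ge p$ | $\sqrt{d/n}$ | $d/(np)$ |
| degree $k$, with $D$ coefficients; $\mu$ log-concave, $p$ fixed | $\sqrt{D/n}$ | $(D/n)^{\frac{k+1}{2k}}$ |
| fixed space of bounded features; any $\mu$ | $n^{-1/2}$ | $n^{-1/2}\omega(n^{-1/2})$ |
| bounded analytic, on a cube | at least $n^{-1/2}$ | at most $n^{-1/2-c}$ |

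Here $\omega$ is the small-ball function of the model, defined in Section 5. The first line is sharp jointly in $n$, $d$ and $p$. The second is sharp when the Bayes error is bounded below, and up to a logarithm otherwise.

**Related works and contributions.** The form of the optimal classifier is due to Zhao et al. [20]. Lipton et al. [13] observed that, for an uninformative score, the F-score is maximized by always predicting $1$. This is usually regarded as a defect. A quantitative version of it is the source of our fast rates.

The closest work is [6], whose algorithm and excess-score identity we use. Its general post-processing bound is of order $\pi^{-2}\|\hat\eta-\eta\|_1$. The bounds of Kotłowski and Dembczyński [12] involve the square root of a surrogate excess risk. Both lead to $n^{-1/2}$ in parametric models.

The faster rates of [6], Yan et al. [19] and Della Vecchia [7] rest on a margin condition, whose constants enter the bounds. Even with margin exponent $1$, the $L^2$ bound of [7] is of order $\|\hat\eta-\eta\|_2^{4/3}$. In the logistic model, Theorem 5 gives the exponent $2$ and the factor $1/\pi$ with no such condition. The logit model and the dependence on $\pi$ were both left open in [6]. Theorems 7 and 8 settle the former for log-concave designs, with the exact dependence on the latter.

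For misclassification in logistic regression, slow minimax rates and the role of the margin or signal strength are known [1, 11]. We include the slow lower bound only to compare the two criteria on the same class.

Our proofs use the localization method of Lovász and Simonovits [15], in the form given by Fradelizi and Guédon [8], and the Carbery–Wright inequality [4]. Our analysis of maximum likelihood follows the usual convexity argument, as in [5], combined with the small-ball method [16].

**Notation.** The symbols $\mathbb E$ and $\|\cdot\|_q$ refer to $\mu$, while $\mathbf P$ and $\mathbf E$ refer to the data. We write $V_k$ for the polynomials of degree at most $k$ on $\mathbb R^d$, and put $\kappa=(k+1)/(2k)$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $b$ and $k$. For log-concave $\mu$ and $v\in V_k$ with $\|v\|_2>0$, the Carbery–Wright inequality [4, Theorem 8] reads
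$$\mu(|v|\le t\|v\|_2)\lesssim t^{1/k},\qquad t>0. \tag{1}$$

## 2. REMINDER ON THE $\mathrm F_b$-SCORE

**Theorem 1** ([20]; [6, Theorem 1 and Lemma 2]). *The function $R(t)=b^2t\pi-\mathbb E(\eta-t)_+$ has a unique root $\theta^*$. The classifier $g^*=\mathbb I\{\eta>\theta^*\}$ is optimal, $S(g^*)=\theta^*$, and every classifier $g$ satisfies*
$$\mathcal E_b(g)=\frac{1+b^2}{\Lambda(g)}\,\mathbb E\big[|\eta-\theta^*|\,\mathbb I\{g\ne g^*\}\big]. \tag{2}$$

Comparing with $g\equiv1$ and using $\mathrm F_b\le1$ gives $\pi/(1+b^2)\le\theta^*\le1/(1+b^2)$. For $\eta=\sigma(f)$ we put $\tau^*=\sigma^{-1}(\theta^*)$ and $u=f-\tau^*$.

**Lemma 2.** *We have $\mathbb Eu_+\ge4b^2\pi^2/(1+b^2)$.*

**Proof.** Since $\sigma$ is increasing and $1/4$-Lipschitz, $\mathbb Eu_+\ge4\mathbb E(\eta-\theta^*)_+=4b^2\theta^*\pi$. □

For affine $f$ we need a version that loses nothing as $\pi\to0$.

**Lemma 3.** *Let $\mu$ be log-concave and $f$ affine. Put $\Lambda=\Lambda(g^*)$ and $a=b^2\pi/\Lambda\le1$. Then $\mu(|u|\ge a/20)\ge1/2$, and for some $c_1>0$,*
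$$\mu(|\eta-\theta^*|\le s)\le\frac{Cs\Lambda^2}{\theta^*\pi}\le\frac\Lambda2\qquad\text{whenever }0\le s\le\frac{c_1\theta^*\pi}{\Lambda}. \tag{3}$$

**Proof.** The function $G(t)=\mu(u>t)$ is log-concave, and $G(0)\le\Lambda$. For $t\ge0$ we have $\sigma'(\tau^*+t)\le\theta^*e^t$. The equation $R(\theta^*)=0$ therefore gives
$$a\Lambda=\frac1{\theta^*}\int_0^\infty\sigma'(\tau^*+t)G(t)\,dt\le\int_0^\infty e^tG(t)\,dt .$$
The interval $[0,a/4]$ contributes at most $a\Lambda/2$ to the last integral. Hence $\int_{a/4}^\infty e^tG(t)\,dt\ge a\Lambda/2$, and $G$ is positive near $a/4$.

Let $-\lambda$ be the right derivative of $\log G$ at $a/4$. If $\lambda>1$, concavity bounds the last integral by $e^{1/4}\Lambda/(\lambda-1)$. So $\lambda\le4/a$ in all cases, and $\log G$ is $(4/a)$-Lipschitz on $(-\infty,a/4]$. For $0\le t\le a/4$ it follows that
$$\mu(|u|\le t)=G(-t)-G(t)\le2G(0)\sinh(4t/a)\le10\,G(0)\,t/a .$$
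Taking $t=a/20$ gives the first claim. For the second, $|\eta-\theta^*|\le s\le c\theta^*$ implies $|u|\lesssim s/\theta^*$. □

## 3. PROPOSED PROCEDURE

We use the post-processing step of [6]. Given a base estimator $\hat\eta$, let $\hat{\mathbb E}_N$ denote the mean over the unlabeled sample, and set
$$\hat g=\mathbb I\{\hat\eta>\hat\theta\},\qquad\text{where }\hat\theta\text{ is the root of }\hat R(t)=b^2t\,\hat{\mathbb E}_N\hat\eta-\hat{\mathbb E}_N(\hat\eta-t)_+ . \tag{4}$$
The function $\hat R$ is increasing and piecewise linear, so its root can be found exactly by sorting. We require only that $\hat\eta$ belong to the model.

Write $\Delta=|\hat\eta-\eta|$. We will use the elementary inequalities
$$|\eta-\theta^*|+|\hat\eta-\hat\theta|\le\Delta+|\hat\theta-\theta^*|\quad\text{on }\{\hat g\ne g^*\}, \tag{5}$$
$$(\Delta+s)\mathbb I\{x\le\Delta+s\}\le2\Delta\,\mathbb I\{x\le2\Delta\}+2s\,\mathbb I\{x\le2s\}. \tag{6}$$

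The slope of $R$ is at least $b^2\pi$. As in [6], this gives
$$b^2\pi|\hat\theta-\theta^*|\le\sup_{[0,1]}|R-\hat R|\le(1+b^2)(\|\Delta\|_1+\zeta_N),$$
where $\zeta_N$ is the Kolmogorov distance between the true and empirical laws of $\hat\eta(\mathbf X)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, for every $\mathbb P$ and every fixed $\hat\eta$,
$$\mathbf E|\hat\theta-\theta^*|^2\lesssim\pi^{-2}\big(\|\Delta\|_1^2+1/N\big). \tag{7}$$

### 3.1. General Analysis

Classification errors occur near the decision boundary, while $\hat\eta$ is controlled only on average. The next inequality shows that, within the model, the error cannot concentrate at the boundary, however large the coefficients are. It is proved in Section 7.

**Proposition 4.** *Let $\mu$ be log-concave, and let $\eta=\sigma(f)$ and $\hat\eta=\sigma(\hat f)$ with $f,\hat f\in V_k$. Suppose that $0<\theta\le1/(1+b^2)$ and $0<m\le1$ satisfy $\mu(|f-\sigma^{-1}(\theta)|\ge m)\ge1/2$. Then*
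$$\mathbb E\big[\Delta\,\mathbb I\{|\eta-\theta|\le2\Delta\}\big]\lesssim m^{-1/k}H^{2\kappa},\qquad\text{where }H^2=\mathbb E\frac{\Delta^2}{\eta+\hat\eta+\theta}.$$

Put $h=\|\sqrt{\hat\eta}-\sqrt\eta\|_2$. Then $H^2\le2h^2$ and $H^2\le\|\Delta\|_2^2/\theta$.

**Theorem 5** (Post-processing bound). *Let $\mu$ be log-concave, and let $\eta=\sigma(f)$ and $\hat\eta=\sigma(\hat f)$ with fixed $f,\hat f\in V_k$.*

*(i) If $k=1$, then $\mathbf E\,\mathcal E_b(\hat g)\lesssim(h^2+1/N)/\pi$.*

*(ii) If $\pi\ge p$, then $\mathbf E\,\mathcal E_b(\hat g)\le C(b,k,p)\,(\|\hat\eta-\eta\|_2^2+1/N)^\kappa$.*

The excess logistic risk of $\hat f$ is at least $h^2$. Part (i) therefore bounds the excess score linearly by that excess risk.

**Proof of (ii).** Here constants may depend on $p$. Lemma 2 and (1) give $\mu(|u|\le t)\lesssim t^{1/k}$. So Proposition 4 applies at $\theta^*$ with $m\gtrsim1$, and $\mu(|\eta-\theta^*|\le s)\lesssim s^{1/k}$ for all $s$. By (2), (5) and (6),
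$$\mathcal E_b(\hat g)\lesssim\|\Delta\|_2^{2\kappa}+|\hat\theta-\theta^*|^{2\kappa}.$$
We conclude by (7) and Jensen's inequality.

**Proof of (i).** Write $\theta=\theta^*$ and $\varepsilon^2=(h^2+1/N)/\pi$. Since $\mathcal E_b\le(1+b^2)\theta$, we may assume that $\varepsilon^2\le c\theta$ with $c$ small.

Bars denote the objects of Theorem 1 for the distribution with marginal $\mu$ and regression function $\hat\eta$. These are $\bar\pi,\bar\theta,\bar g,\bar S,\bar R$ and $\bar\Lambda(\cdot)$. Put $\Lambda=\Lambda(g^*)$, $\bar\Lambda=\bar\Lambda(\bar g)$ and $\Lambda_0=\Lambda\wedge\bar\Lambda$.

*Step 1: comparison of the two scores.* The triangle inequality gives $|\sqrt{\mathbb E\hat\eta g}-\sqrt{\mathbb E\eta g}|\le h$ for every $g$. Hence $\bar\pi\asymp\pi$, $\bar\Lambda(g)\asymp\Lambda(g)$, and $|\sqrt{\bar\Lambda(g)}-\sqrt{\Lambda(g)}|\le bh$. Therefore
$$\Big|\sqrt{\bar S(g)}-\sqrt{S(g)}\Big|\le\frac{(1+b)h}{\sqrt{\bar\Lambda(g)}}.$$
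Applying this to $g^*$ and $\bar g$ gives $|\sqrt{\bar\theta}-\sqrt\theta|\lesssim h/\sqrt{\Lambda_0}\lesssim\varepsilon$, so $\bar\theta\asymp\theta$. With $s_1=h\sqrt{\theta/\Lambda_0}$ we obtain
$$|\bar\theta-\theta|\lesssim s_1,\qquad|\bar S(g)-S(g)|\lesssim s_1\quad\text{if }\bar\Lambda(g)\ge\Lambda_0/2. \tag{8}$$

*Step 2: the unlabeled sample.* Put $s_2=|\hat\theta-\bar\theta|$ and $\bar s=c_2\theta\pi/\bar\Lambda$, with $c_2$ small. Let $|t-\bar\theta|\le\bar s$. By (3) applied to $\hat\eta$, the slope $b^2\bar\pi+\mu(\hat\eta>t)$ of $\bar R$ lies in $[\bar\Lambda/2,3\bar\Lambda/2]$.

The quantity $\hat R(t)$ is an average of $N$ independent bounded variables with mean $\bar R(t)$. Their second moment is at most $b^4t^2\bar\pi+\mathbb E(\hat\eta-t)_+\lesssim\theta\pi$. Bernstein's inequality at $t=\bar\theta\pm s$ and the monotonicity of $\hat R$ give
$$\mathbf P(s_2>s)\le2\exp\Big(-\frac{cN\bar\Lambda^2s^2}{\theta\pi}\Big),\qquad 0<s\le\bar s.$$
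The event $s_2>\bar s$ thus contributes at most $C\theta e^{-cN\theta\pi}\lesssim1/(N\pi)$ to the risk. Moreover, $\xi=s_2^2\bar\Lambda/(\theta\pi)$ satisfies
$$\mathbf E[\xi;\,s_2\le\bar s]\lesssim1/(N\bar\Lambda)\lesssim1/(N\pi).$$
It remains to prove that $\mathcal E_b(\hat g)\lesssim h^2/\pi+\xi$ when $s_2\le\bar s$. In that case (3) gives $\bar\Lambda(\hat g)\ge\bar\Lambda/2$.

*Step 3: two cases.* Put $s_0=c_2\theta\pi/\Lambda_0\ge\bar s$. Suppose first that $s_1>s_0$. Applied to $\hat\eta$, (2) and (3) give $\bar\theta-\bar S(\hat g)\lesssim\xi$. By (8),
$$\mathcal E_b(\hat g)\lesssim s_1+\xi\le s_1^2/s_0+\xi\lesssim h^2/\pi+\xi .$$

Suppose now that $s_1\le s_0$, and put $s=|\bar\theta-\theta|+2s_2\lesssim s_0$. Let $(\eta_0,\theta_0)$ be $(\eta,\theta)$ if $\Lambda\le\bar\Lambda$, and $(\hat\eta,\bar\theta)$ otherwise. On $\{\hat g\ne g^*\}$, inequality (5) bounds both $|\eta-\theta|$ and $|\eta_0-\theta_0|$ by $\Delta+s$.

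For $c_2$ small, (3) applies to $(\eta_0,\theta_0)$ at $2s$. By Lemma 3, Proposition 4 applies to this pair with $m\asymp\pi/\Lambda_0$. Hence (2) and (6) give
$$\Lambda(\hat g)\mathcal E_b(\hat g)\lesssim\mathbb E\big[\Delta\,\mathbb I\{|\eta_0-\theta_0|\le2\Delta\}\big]+s\,\mu(|\eta_0-\theta_0|\le2s)\lesssim\frac{\Lambda_0h^2}{\pi}+\frac{s^2\Lambda_0^2}{\theta\pi}.$$
Divide by $\Lambda(\hat g)\gtrsim\Lambda_0$ and use $s^2\lesssim s_1^2+s_2^2$. □

## 4. MINIMAX ANALYSIS

### 4.1. Minimax Setup

Let $D=\binom{d+k}{k}$ and $W=\mathbb E[\eta(1-\eta)]\le\pi$. The Bayes error lies between $W$ and $2W$.

**Definition 6.** *The class $\mathcal P_k(d,p)$ consists of the distributions for which $\mu$ has a log-concave density on $\mathbb R^d$, $\eta=\sigma(f)$ with $f\in V_k$, and $\pi\ge p$. Its subclass $\mathcal P^\circ_k(d,p)$ is defined by $W\ge p$.*

For a class $\mathcal P$, let
$$\mathfrak M_{\mathrm F}(\mathcal P)=\inf_{\hat g}\sup_{\mathbb P\in\mathcal P}\mathbf E\,\mathcal E_b(\hat g),$$
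where the infimum is over all procedures based on both samples. Let $\mathfrak M_{01}(\mathcal P)$ be the same quantity for the excess misclassification risk.

All bounds below hold for every $N\ge0$. Splitting the labeled sample changes only constants. In upper bounds we may therefore assume that $N\ge n$ and that three independent labeled samples of size $n$ are available.

### 4.2. Lower Bound

**Theorem 7.** *There is $p_0=p_0(b,k)>0$ such that, for all $d,n\ge1$ and $0<p\le p_0$,*
$$\mathfrak M_{\mathrm F}(\mathcal P_1^\circ(d,p))\gtrsim1\wedge\frac d{np},\qquad\mathfrak M_{\mathrm F}(\mathcal P_k^\circ(d,p))\gtrsim\Big(1\wedge\frac Dn\Big)^\kappa,\qquad\mathfrak M_{01}(\mathcal P_k^\circ(d,p))\gtrsim1\wedge\sqrt{\frac Dn}.$$

The proof is in Section 7. The last rate is attained on all of $\mathcal P_k(d,p)$ by empirical risk minimization, since the sets $\{f>0\}$ have VC dimension at most $D$.

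### 4.3. Upper Bound

**Theorem 8.** *For all $d\ge1$, $n\ge2$ and $p>0$,*
$$\mathfrak M_{\mathrm F}(\mathcal P_1(d,p))\lesssim1\wedge\frac d{np}.$$
*With constants that also depend on $p$,*
$$\mathfrak M_{\mathrm F}(\mathcal P_k^\circ(d,p))\lesssim(D/n)^\kappa,\qquad\mathfrak M_{\mathrm F}(\mathcal P_k(d,p))\lesssim(D\log n/n)^\kappa .$$
*The procedures use neither $p$ nor $\mu$. On the classes $\mathcal P_k^\circ(d,p)$, including $k=1$, it suffices to apply (4) to the maximum likelihood estimator.*

We need two lemmas, both proved in Section 7. The second concerns the agnostic one-inclusion predictor of Long [14].

**Lemma 9.** *Let $V\subset L^2(\mu)$ be a linear space of dimension $D$, and let $\eta=\sigma(f)$ with $f\in V$. Put $d\nu=\sigma'(f)\,d\mu/W$, and write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Suppose that $\nu(|\gamma|\ge\rho\|\gamma\|_\nu)\ge\rho>0$ for all $\gamma\in V$, and let $0<r\le1$.*

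*Then there is an event $\Omega$ on which the maximum likelihood estimator $\hat f\in V$ exists and $\|\hat f-f\|_\nu\le r$, and*
$$\mathbf P(\Omega^c)+\mathbf E\big[\|\hat f-f\|_\nu^2;\Omega\big]\le C(\rho,r)\frac D{nW}.$$

**Lemma 10.** *Let $\mu$ have a density, and let $e^*$ be the smallest misclassification risk of a half-space. There is a classifier $\tilde g$, built from $n$ labeled observations, with expected misclassification risk at most $C(e^*+d/n)$.*

**Proof of Theorem 8.** *General $k$.* The class $\sigma(V_k)$ has pseudo-dimension at most $D$. A $1/n$-approximate least squares estimator over it therefore satisfies $\mathbf E\|\hat\eta-\eta\|_2^2\lesssim D\log n/n$ [9, Theorems 9.4 and 11.4]. Theorem 5(ii) gives the last bound.

If $W\ge p$, then $\nu\le\mu/(4p)$. By (1), $\nu(|\gamma|\ge c(p)\|\gamma\|_2)\ge1/2$ for $\gamma\in V_k$. So the norms $\|\cdot\|_\nu$ and $\|\cdot\|_2$ are equivalent on $V_k$, with constants independent of $d$. Lemma 9 and Theorem 5(ii) now give $(D/n)^\kappa$.

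*Maximum likelihood for $k=1$.* Let $\hat g$ be (4) applied to $\sigma(\hat f)$, with $\hat g\equiv1$ if $\hat f$ does not exist. Since $\sigma'$ is log-concave, so is $\nu$. By (1), Lemma 9 applies with an absolute constant $\rho$.

Put $\gamma=\hat f-f$. We have $(\sqrt\sigma)'\le\sqrt{\sigma'}/2$ and $\sigma'(t+z)\le\sigma'(t)e^{|z|}$. Hence, on $\Omega$,
$$h^2\le\frac W4\int\gamma^2e^{|\gamma|}\,d\nu\lesssim W\|\gamma\|_\nu^2 .$$
The last step holds for a small absolute $r$, because affine functions are subexponential under log-concave measures. Theorem 5(i) yields
$$\mathbf E[\mathcal E_b(\hat g);\Omega]\lesssim\frac d{n\pi},\qquad\mathbf P(\Omega^c)\lesssim1\wedge\frac d{nW}. \tag{9}$$
This suffices when $W\ge p$.

*Nearly separable distributions.* Put $\ell(g)=\pi\wedge\mathbb P(g(\mathbf X)\ne Y)$. In terms of false negatives, false positives and true positives,
$$1-\mathrm F_b(g)=\frac{b^2\mathrm{FN}+\mathrm{FP}}{b^2\mathrm{FN}+\mathrm{FP}+(1+b^2)\mathrm{TP}}\asymp\frac{\ell(g)}\pi .$$
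So $\mathcal E_b(g)\lesssim\ell(g)/\pi$. There is also $A=A(b)\ge1$ such that $\mathrm F_b(g)\ge\mathrm F_b(g')$ implies $\ell(g)\le A\ell(g')$.

Build $\tilde g$ by Lemma 10 on the second labeled sample. Let $\hat\ell$ be the empirical version of $\ell$ on the third. Output $\tilde g$ if $\hat\ell(\hat g)>4A\hat\ell(\tilde g)$, and $\hat g$ otherwise. Chernoff's inequality gives
$$\mathbf P(\hat\ell(g)\le\ell(g)/2)\le2e^{-n\ell(g)/8},\qquad\mathbf P(\hat\ell(g)\ge2z)\le e^{-nz/3}\quad\text{for }z\ge\ell(g).$$
Condition on $\hat g$ and $\tilde g$, and write $x=\ell(\hat g)$ and $y=\ell(\tilde g)$.

- If $\mathrm F_b(\tilde g)<\mathrm F_b(\hat g)$, then $x\le Ay$. Choosing $\tilde g$ then requires $\hat\ell(\tilde g)\le y/2$ or $\hat\ell(\hat g)\ge2Ay$. This has probability at most $3e^{-ny/8}$.
- If $x\ge16Ay$, choosing $\hat g$ requires $\hat\ell(\hat g)\le x/2$ or $\hat\ell(\tilde g)\ge x/(8A)$. This has probability at most $3e^{-nx/(48A)}$.

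The conditional expected excess score of the output is therefore at most
$$\min\{\mathcal E_b(\hat g),\,Cy/\pi\}+C/(n\pi).$$
Use the first entry of the minimum on $\Omega$ and the second on $\Omega^c$. The variable $y$ is independent of $\Omega$, and $\mathbf Ey\lesssim W+d/n$. By (9), the risk is at most a constant times
$$\frac d{n\pi}+\Big(1\wedge\frac d{nW}\Big)\frac{W+d/n}\pi\le\frac{3d}{n\pi}.\qquad\square$$

## 5. GENERALIZATION TO OTHER MODELS

We first determine exactly when the gain occurs in finite dimension. Let $\mu$ be arbitrary. Let $V\subset L^\infty(\mu)$ be a linear space containing the constants, with $2\le\dim V<\infty$. Denote by $\mathcal P(V,B)$ the distributions with marginal $\mu$ and $\eta=\sigma(f)$, where $f\in V$ and $\|f\|_\infty\le B$. Define
$$\omega(t)=\sup\{\mu(|v|\le t):v\in V,\ \|v\|_\infty=1\}.$$

**Theorem 11.** *For every sufficiently large $B$, with constants depending on $\mu,V,B,b$,*
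$$\mathfrak M_{\mathrm F}(\mathcal P(V,B))\asymp n^{-1/2}\omega(n^{-1/2}),\qquad\mathfrak M_{01}(\mathcal P(V,B))\asymp n^{-1/2}.$$
*In particular, $\mathfrak M_{\mathrm F}=o(\mathfrak M_{01})$ if and only if no nonzero element of $V$ vanishes on a set of positive probability.*

The proof is in Section 7. A single locally supported function in $V$ thus removes the gain, which is consistent with the equality of rates over Hölder classes. The next result shows that finite dimension is not needed for a gain.

**Proposition 12.** *Fix $B,r>0$ and $0<\mu_{\min}\le1\le\mu_{\max}$. Let $\mathcal A$ be the class of distributions satisfying two conditions:*

- *$\mu$ has a density on $[0,1]^d$ with values in $[\mu_{\min},\mu_{\max}]$;*
- *$\eta=\sigma(f)$, where $f$ extends holomorphically to the $r$-neighborhood of the cube in $\mathbb C^d$ and is bounded there by $B$.*

*Then $\mathfrak M_{\mathrm F}(\mathcal A)\le Cn^{-1/2-c}$ and $\mathfrak M_{01}(\mathcal A)\ge cn^{-1/2}$, with $c,C>0$ depending on $b$ and the class.*

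**Proof.** Here $\pi\ge\sigma(-B)$, so $\tau^*$ is bounded. By Lemma 2 and Montel's theorem, the functions $u=f-\tau^*$ lie in a compact family of holomorphic functions that does not contain $0$.

For each member $v$ of this family and each $x$ in the cube, some directional derivative $\partial_e^jv(x)$ with $j\ge0$ is nonzero. It stays bounded away from zero in a neighborhood of $(v,x)$. If $j=0$, small sublevel sets are empty there. If $j\ge1$, we apply the sublevel estimate [3] on lines parallel to $e$: when $|w^{(j)}|\ge1$ on an interval, the set $\{|w|\le t\}$ in it has length at most $C_jt^{1/j}$.

A finite cover now gives $\alpha>0$ with $\mu(|\eta-\theta^*|\le t)\le Ct^\alpha$ uniformly over $\mathcal A$. After a smooth cutoff outside the cube, the functions $\eta$ lie in one Hölder ball of order $\beta=d/\alpha$. Under these assumptions, [6, Theorem 10] gives the rate $n^{-(1+\alpha)\beta/(2\beta+d)}=n^{-(1+\alpha)/(2+\alpha)}$.

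For $\mathfrak M_{01}$, apply Le Cam's two-point method [17] to $f\equiv\pm cn^{-1/2}$. □

The gain does not extend to the set-valued F-score of [6, Section 5]. For a set-valued classifier $\Gamma$, that score is $(1+b^2)\mathbb P(Y\in\Gamma(\mathbf X))/(b^2+\mathbb E|\Gamma(\mathbf X)|)$.

**Proposition 13.** *Consider a two-class model containing, for some fixed marginal, all distributions with $Y$ independent of $\mathbf X$ and $0<\pi<1$. Its minimax excess set-valued score is at least $cn^{-1/2}$.*

**Proof.** By [6, Theorem 12], the optimal set keeps the classes with $\eta_j>\theta^*$, where $b^2\theta^*=\sum_j\mathbb E(\eta_j-\theta^*)_+$. Take $\eta_2\equiv a\pm t$, with $a=1/(2+b^2)$ and $t=cn^{-1/2}$. Then $\theta^*=a$ in the first case, and $\theta^*=a+t/(1+b^2)$ in the second.

So $\eta_2-\theta^*$ has opposite signs in the two cases, and modulus at least $t$. By the excess identity in the same theorem, the two excess scores of any $\Gamma$ sum to at least $(1+b^2)t/(2+b^2)$. Le Cam's method concludes. □

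## 6. CONCLUSION

The equation for the optimal F-score threshold prevents the regression function from lying flat at the decision level. In models whose members cannot be flat on only part of the space, this supplies a margin condition, and the F-score has a faster minimax rate than accuracy. For logistic regression with log-concave design, the rate is $d/(np)$.

For $k\ge2$ we have not determined the dependence on $p$, nor whether the logarithm is needed for nearly separable distributions. All our upper bounds assume a well-specified model.

## 7. OMITTED PROOFS

**Lemma 14.** *Let $\mu$ be log-concave, $u,\gamma\in V_k$, $K\ge1$ and $0<m\le1$, with $\mu(|u|\ge m)\ge1/2$. Put*
$$\psi=(|\gamma|\wedge1)\,\mathbb I\{|u|\le(K|\gamma|)\wedge1\},\qquad\chi=(\gamma^2\wedge1)\,\mathbb I\{|u|<2\}.$$
*Then $\mathbb E\psi\le C(k,K)\,m^{-1/k}(\mathbb E\chi)^\kappa$.*

**Proof.** Constants here depend on $k$ and $K$. By conditioning on large balls and passing to the limit, it suffices to treat log-concave probabilities $\nu$ on a fixed closed ball with $\nu(|u|\ge m)\ge1/4$.

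We use the following theorem [8, Theorem 2]. Consider the log-concave probabilities $\nu$ on a compact convex set that satisfy $\int w\,d\nu\ge0$, where $w$ is upper semicontinuous. A convex upper semicontinuous functional attains its supremum over them at a Dirac mass, or at a measure with log-affine density on a segment.

We take $w=\mathbb I\{|u|\ge m\}-1/4$ and
$$\Phi(\nu)=\int\psi\,d\nu-Cm^{-1/k}\Big(\int\chi\,d\nu\Big)^\kappa .$$
The hypotheses hold because $\kappa\le1$, $\psi$ is upper semicontinuous and $\chi$ is lower semicontinuous. We must show that $\Phi\le0$ in the two extreme cases.

At a Dirac mass with $|u|\ge m$, the condition $\psi>0$ forces $\psi\ge m/K$ and $\chi=\psi^2$. Hence $\psi\le(K/m)^{1/k}\chi^\kappa$.

On a segment, choose an affine coordinate $x\in[0,L]$, with $L\ge1$, in which the density is proportional to $e^{-\lambda x}$. We can arrange that $0\le\lambda\le1$, and that $\lambda=1$ if $L>1$. Since $\nu(x>2)\le e^{-2}<1/4$, some $x_0\in[0,2]$ has $|u(x_0)|\ge m$. We may assume that $\{|u|=2\}$ is finite, since otherwise $\psi\equiv0$.

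Let $J=[x_1,x_2]$ be a nondegenerate component of $\{|u|\le2\}\cap[0,L]$. Put
$$J_0=J\cap[x_1,x_1+1],\qquad U=\max_{J_0}|u|,\qquad s=\max_{J_0}|\gamma| .$$
Either $|u|=2$ at an endpoint of $J_0$, or $J_0=[0,1]$. In the second case $U\gtrsim|u(x_0)|$, by equivalence of norms on polynomials of degree at most $k$. So $U\gtrsim m$ in both cases.

Rescale $J_0$ to $[0,1]$, with coordinate $y$. The density of $\nu$ in this coordinate is $\gtrsim\nu(J_0)$ on $J_0$ and $\lesssim\nu(J_0)e^{-y}$ on $J$. Also $|\gamma|\lesssim sj^k$ on $[0,j]$ for $j\ge1$. Remez's inequality gives $\mathrm{Leb}\{y\in[0,j]:|u|\le t\}\le4j(t/U)^{1/k}$. Summing over the intervals $[j-1,j]$, we get
$$\int_J\psi\,d\nu\lesssim\nu(J_0)\sum_{j\ge1}e^{-j}\,sj^k\cdot j\,(sj^k/U)^{1/k}\lesssim m^{-1/k}\nu(J_0)s^{2\kappa}.$$
We also have $\int_J\psi\,d\nu\le\nu(J)\lesssim\nu(J_0)$, so $s$ may be replaced by $s\wedge1$ in this bound.

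By Remez's inequality again, $|\gamma|\ge8^{-k}s$ on at least half of $J_0$. Thus $\int_J\chi\,d\nu\gtrsim\nu(J_0)(s\wedge1)^2$. Finally, sum over $J$ and apply Jensen's inequality, using $\sum_J\nu(J_0)\le1$. □

**Proof of Proposition 4.** Put $u=f-\sigma^{-1}(\theta)$, $\gamma=\hat f-f$ and $\varphi=\Delta^2/(\eta+\hat\eta+\theta)$. Within distance $3$ of $\sigma^{-1}(\theta)$, both $\sigma$ and $\sigma'$ are of order $\theta$. Choose $c_0$ so that $|z-\theta|\le3c_0\theta$ implies $|\sigma^{-1}(z)-\sigma^{-1}(\theta)|\le1/2$.

Consider a point where $|\eta-\theta|\le2\Delta$.

- If $\Delta>c_0\theta$, then $\eta+\hat\eta+\theta\le3\theta+5\Delta\lesssim\Delta$, so $\Delta\lesssim\varphi$.
- If $\Delta\le c_0\theta$, then $|u|$ and $|u+\gamma|$ are at most $1/2$. Hence $\Delta\asymp\theta|\gamma|$ and $|\eta-\theta|\asymp\theta|u|$. So $\Delta\lesssim\theta\psi$ for a suitable $K=K(b)$.

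On $\{|u|<2\}$ we have $\Delta\gtrsim\theta(|\gamma|\wedge1)$, and therefore $\varphi\gtrsim\Delta^2/(\theta+\Delta)\gtrsim\theta\chi$. By Lemma 14, the quantity to be bounded is at most a constant times
$$H^2+\theta m^{-1/k}(H^2/\theta)^\kappa .$$
The claim follows because $H$, $\theta$, $m$ and $\kappa$ are at most $1$. □

For the lower bounds, we prescribe the optimal classifier first and then solve for the intercept.

**Lemma 15.** *Let $u$ be a real function with $\mu(u>0)>0$, and put*
$$\Psi(t,u)=\mathbb E\Big(\frac{\sigma(t+u)}{\sigma(t)}-1\Big)_+-b^2\,\mathbb E\sigma(t+u).$$
*For $t<t'$ we have $\Psi(t,u)-\Psi(t',u)\ge b^2\int_t^{t'}\mathbb E\sigma'(y+u)\,dy$. The function $\Psi(\cdot,u)$ has a unique root $\tau(u)$. The regression function $\sigma(\tau(u)+u)$ has $\theta^*=\sigma(\tau(u))$ and $g^*=\mathbb I\{u>0\}$.*

**Proof.** The first term of $\Psi$ is nonincreasing in $t$, because $\log\sigma$ is concave. This gives the inequality. The function $\Psi(\cdot,u)$ is continuous, is positive near $-\infty$, and tends to $-b^2$ at $+\infty$. Finally, for $\eta=\sigma(t+u)$ we have $R(\sigma(t))=-\sigma(t)\Psi(t,u)$. □

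**Proof of Theorem 7.** *Construction.* Let $q\in(0,1/2]$, with $q=1/2$ if $k\ge2$. Take $\mathbf X=(T,Z)$, where $T$ is uniform on $[1-1/q,1]$ and $Z\sim\mathcal N(0,I_{d-1})$ is independent of $T$.

The polynomials in $Z$ of degree at most $k$ form a space of dimension $D'\ge D/(k+1)$. For $d=1$ these are the constants. Let $\mathcal C$ be a $1/4$-separated subset of its $L^2$ unit ball with $|\mathcal C|\ge4^{D'}$. For a small $\delta>0$ and $\gamma\in\mathcal C$, define
$$u_\circ=T^k,\qquad u_\gamma=T^k-\delta(3+\gamma(Z)),\qquad f_\circ=\tau(u_\circ)+u_\circ,\qquad f_\gamma=\tau(u_\gamma)+u_\gamma .$$
Let $\mathbb P_\circ$ and $\mathbb P_\gamma$ be the corresponding distributions. For $t$ in a fixed compact set,
$$\mathbb E\big[\sigma(t+T^k+|\gamma|)(1+\gamma^2)\big]\lesssim q. \tag{10}$$
This is immediate if $q=1/2$. For $k=1$, use $\sigma(z)\le e^z$ and the fact that $\gamma$ is Gaussian.

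*The intercepts.* We have
$$\int_0^1\Big(\frac{\sigma(t+x^k)}{\sigma(t)}-1\Big)dx-Ce^t\le\frac{\Psi(t,u_\circ)}q\le2e^{-t}-b^2\sigma(t).$$
Hence $|\tau(u_\circ)|\lesssim1$, uniformly in $q$.

Within distance $1$ of this root, $\Psi(\cdot,u_\circ)$ decreases at rate $\gtrsim q$ by Lemma 15. On the same interval, (10) and $\sigma'\le\sigma$ give $|\Psi(t,u_\gamma)-\Psi(t,u_\circ)|\lesssim q\delta$. So $|\tau(u_\gamma)-\tau(u_\circ)|\lesssim\delta$ for small $\delta$. Using (10) again,
$$\mathrm{KL}(\mathbb P_\gamma,\mathbb P_\circ)\le\tfrac12\mathbb E\big[\sigma(f_\gamma\vee f_\circ)(f_\gamma-f_\circ)^2\big]\lesssim q\delta^2 .$$

Under $\mathbb P_\gamma$ we have $\theta^*\asymp1$ and $\pi\lesssim q$. The set $\{0\le T\le1,\ |\gamma|\le3\}$ shows that $W\ge c_3q$. Take $p_0=(c_3/2)\wedge(1/8)$, and $q=p/c_3$ if $k=1$. Then $\mathbb P_\gamma\in\mathcal P_k^\circ(d,p)$.

*Separation.* Let $\gamma\ne\gamma'$. By (1) and Chebyshev's inequality, with probability at least $1/2$ we have both $|\gamma-\gamma'|\ge c$ and $|\gamma|\vee|\gamma'|\le3$.

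For such a value of $Z$, consider those $T\in[0,1]$ for which $T^k$ lies in the middle third between $\delta(3+\gamma)$ and $\delta(3+\gamma')$. They form an interval of length $\gtrsim\delta^{1/k}$. On it, $u_\gamma$ and $u_{\gamma'}$ have opposite signs and moduli of order $\delta$. For any $g$, the two expectations in (2) therefore sum to at least $cq\delta^{2\kappa}$.

Under either distribution, if $\mathbb Eg\ge2\pi/\theta^*$, then $S(g)\le\theta^*/2$ and $\mathcal E_b(g)\gtrsim1$. Otherwise $\Lambda(g)\lesssim q$. So the two excess scores of $g$ sum to at least $c\delta^{2\kappa}$.

Choose $\delta^2=c\,(1\wedge D/(nq))$, so that $n\,\mathrm{KL}(\mathbb P_\gamma,\mathbb P_\circ)\le\frac14\log|\mathcal C|$. The law of the unlabeled sample does not depend on $\gamma$. By Fano's inequality [17], every estimator of $\gamma$ errs with average probability at least $1/4$. This proves the first two bounds.

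*Misclassification.* Take $q=1/2$, $f_\circ=0$ and $f_\gamma=\delta(3T-\gamma(Z))$. For small $\delta$ we have $W\ge1/8$, and the divergences are $\lesssim\delta^2$. The same middle-third argument, now applied to $3T$, shows that two excess risks sum to at least $c\delta$. Fano's inequality concludes. □

**Proof of Lemma 9.** Let $P_n$ denote the mean over the labeled sample, and let $L_n$ be the empirical logistic loss. Then
$$L_n(f+\gamma)-L_n(f)=-P_n[(Y-\eta)\gamma]+P_n\mathcal B(f,\gamma),$$
where
$$\mathcal B(t,z)=\int_0^z(\sigma(t+y)-\sigma(t))\,dy\ge\sigma'(t)(e^{-|z|}+|z|-1)\ge\tfrac13\sigma'(t)(z^2\wedge|z|).$$
Define
$$Z_1=\sup_{\|\gamma\|_\nu=1}|P_n[(Y-\eta)\gamma]|,\qquad Z_2=\sup_{\|\gamma\|_\nu=1}\big|(P_n-\mathbb E)[\sigma'(f)\mathbb I\{|\gamma|\ge\rho\}]\big| .$$

Expanding in an orthonormal basis of $(V,\|\cdot\|_\nu)$ gives $\mathbf EZ_1^2=WD/n$. The sets $\{|\gamma|\ge\rho\}$ have VC dimension $O(D)$. The maximal inequality for VC classes with envelope $\sigma'(f)$ [18, Theorems 2.6.4 and 2.14.1] gives
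$$\mathbf EZ_2^2\le CD\,\mathbb E[\sigma'(f)^2]/n\le CWD/n.$$

Let $\Omega=\{Z_1\le r\rho^3W/12,\ Z_2\le\rho W/2\}$. Markov's inequality gives the required bound on $\mathbf P(\Omega^c)$. On $\Omega$,
$$L_n(f+\gamma)-L_n(f)\ge\frac{\rho^3W}6\big(\|\gamma\|_\nu^2\wedge\|\gamma\|_\nu\big)-Z_1\|\gamma\|_\nu .$$
So a minimizer exists, and it satisfies $\|\hat f-f\|_\nu\le6Z_1/(\rho^3W)\le r$. □

**Proof of Lemma 10.** The $n+1$ feature vectors, including the test point, are almost surely distinct. Order them lexicographically. For $y\in\{0,1\}^{n+1}$, let $r(y)$ be the Hamming distance from $y$ to the set of half-space labelings.

By Sauer's lemma, the set $A_j=\{y:r(y)\le2^jd\}$ has VC dimension $O(2^jd)$ for each $j\ge0$. An induced subgraph of the cube can be oriented with out-degrees at most the VC dimension of its vertex set [10]. Fix such an orientation of each $A_j$. Orient every edge of the cube as in the first $A_j$ containing both its ends.

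The edges at $y$ use only indices with $2^jd\le d\vee2(r(y)+1)$. So $y$ has out-degree $O(d+r(y))$.

The $n$ observed labels determine an edge, and we predict according to its head. By exchangeability, the error probability is the expected out-degree of the true labeling divided by $n+1$. Finally, the true labeling has $\mathbf E\,r\le(n+1)e^*$. □

**Proof of Theorem 11.** Constants now depend on $\mu,V,B,b$. We first show that, for $0<t\le1$ and $s>0$,
$$\omega(t)\ge t/2,\qquad\omega(s)\le4(1\vee s/t)\,\omega(t). \tag{11}$$
For the first bound, take $v\in V$ with essential infimum $-1$ and essential supremum $1$. Some interval $[z-t,z+t]$ carries mass at least $t/2$ under the law of $v$, and $\|v-z\|_\infty\ge1$.

For the second, the case $s\le t$ is trivial, and the case $s>1/2$ follows from the first bound. If $t<s\le1/2$, cover $[-s,s]$ by at most $3s/t$ intervals of radius $t/2$ with centers $|z|\le1/2$. Then use $\|v-z\|_\infty\ge1/2$ for $\|v\|_\infty=1$.

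*Upper bound.* Put $t=n^{-1/2}$. Both $\pi$ and $W$ are bounded below, and $\tau^*$ is bounded. Equivalence of norms on $V$ and the Paley–Zygmund inequality verify the hypothesis of Lemma 9. By that lemma and (7), the variable $\xi=\|\hat\eta-\eta\|_\infty+|\hat\theta-\theta^*|$ satisfies $\mathbf E[\xi^2;\Omega]\lesssim t^2$.

Lemma 2 gives $\|u\|_\infty\gtrsim1$. So (2), (5) and (11) yield, on $\Omega$,
$$\mathcal E_b(\hat g)\lesssim\xi\,\omega(C\xi)\lesssim(\xi+\xi^2/t)\,\omega(t).$$
Since $\mathbf P(\Omega^c)\lesssim t^2\lesssim t\omega(t)$, the upper bound follows.

*Lower bound.* Put $t=cn^{-1/2}$. Choose $v\in V$ with $\|v\|_\infty=1$ and $\mu(|v|\le t)\ge\omega(t)/2$. After a change of sign, $\mathbb Ev_+\ge\|v\|_1/2\gtrsim1$. We have
$$\Psi(y,v)\ge\tfrac12\mathbb Ev_+-b^2e^{y+1}\quad\text{for }y\le-1,\qquad\Psi(y,v)\le e^{-y}-b^2\sigma(y-1)\quad\text{for all }y.$$
So $\tau(v)$ is bounded, independently of $n$ and $B$.

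Put $u_\pm=v\pm2t$. Near $\tau(v)$, the function $\Psi(\cdot,v)$ decreases at a rate bounded below, and differs from $\Psi(\cdot,u_\pm)$ by $O(t)$. Hence $|\tau(u_\pm)-\tau(v)|\lesssim t$. For $B$ large, the logits $\tau(u_\pm)+u_\pm$ define two members of $\mathcal P(V,B)$ with divergence $\lesssim t^2$.

On $\{|v|\le t\}$, the functions $u_\pm$ have opposite signs and moduli at least $t$. By (2), the two excess scores of any classifier sum to at least $ct\omega(t)$. Le Cam's method and (11) give the lower bound.

*Misclassification and the criterion.* The two logits $f\equiv\pm t$ and the VC bound give $\mathfrak M_{01}\asymp n^{-1/2}$. Thus $\mathfrak M_{\mathrm F}=o(\mathfrak M_{01})$ exactly when $\omega(0+)=0$.

If a nonzero $v\in V$ has $\mu(v=0)>0$, then $\omega(0+)>0$. Conversely, suppose that $\|v_j\|_\infty=1$, $t_j\to0$ and $\mu(|v_j|\le t_j)\ge c$. A subsequence converges uniformly to some $v$ of norm $1$, and $\mu(v=0)\ge c$. □

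## REFERENCES

1. F. Abramovich and V. Grinshtein, "High-dimensional classification by sparse logistic regression," IEEE Trans. Inform. Theory **65** (2019).
2. J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," Ann. Statist. **35**, 608–633 (2007).
3. A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," J. Amer. Math. Soc. **12**, 981–1015 (1999).
4. A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," Math. Res. Lett. **8**, 233–248 (2001).
5. H. Chardon, M. Lerasle, and J. Mourtada, "Finite-sample performance of the maximum likelihood estimator in logistic regression," arXiv:2411.02137.
6. E. Chzhen, "Optimal rates for nonparametric F-score binary classification via post-processing," Math. Methods Statist. **29**, 87–105 (2020).
7. A. Della Vecchia, "Post-processing guarantees for classification under linear-fractional performance metrics," arXiv:2612.30340.
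8. M. Fradelizi and O. Guédon, "The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem," Discrete Comput. Geom. **31**, 327–335 (2004).
9. L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression* (Springer, 2002).
10. D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting $\{0,1\}$-functions on randomly drawn points," Inform. Comput. **115**, 248–292 (1994).
11. D. Hsu and A. Mazumdar, "On the sample complexity of parameter estimation in logistic regression with normal design," in COLT (2024).
12. W. Kotłowski and K. Dembczyński, "Surrogate regret bounds for generalized classification performance metrics," Mach. Learn. **106**, 549–572 (2017).
13. Z. C. Lipton, C. Elkan, and B. Narayanaswamy, "Thresholding classifiers to maximize F1 score," arXiv:1402.1892.
14. P. M. Long, "The complexity of learning according to two models of a drifting environment," Mach. Learn. **37**, 337–354 (1999).
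15. L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," Random Structures Algorithms **4**, 359–412 (1993).
16. S. Mendelson, "Learning without concentration," J. ACM **62** (2015).
17. A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009).
18. A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes* (Springer, 1996).
19. B. Yan, O. Koyejo, K. Zhong, and P. Ravikumar, "Binary classification with karmic, threshold-quasi-concave metrics," in ICML (2018).
20. M.-J. Zhao, N. Edakunni, A. Pocock, and G. Brown, "Beyond Fano's inequality: bounds on the optimal F-score, BER, and cost-sensitive risk and their implications," J. Mach. Learn. Res. **14**, 1033–1090 (2013).
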